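\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newenvironment{procedure}[1]{\par\medskip\noindent\begin{minipage}{\linewidth}\textbf{#1}\par\smallskip}{\end{minipage}\par\medskip}
\allowdisplaybreaks[1]

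\title{Nash Gradient Aggregation in $\Ot(T+m)$ Passes\\ for Convex Tasks or Short Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash multi-task learning weights $m$ task gradients by solving a risk-budgeting equation at every training step. Forming that equation takes $m$ backward passes, so a run of $T$ steps takes $mT$. We give a deterministic solver that uses only products with the Gram matrix of the gradients, each costing one backward and one forward pass. It stores no task gradient, and before every update it verifies that all budgets are met to a fixed relative tolerance.

How many passes does the whole run need? Suppose the budgets are equal, the gradients and arithmetic are exact, and the objectives are $L$-smooth, bounded below, and $\mu$-weakly convex. For the normalized update with step size $\eta\le1/L$, we prove a bound of $\Ot(T+m+m\mu\eta T)$ passes, with no assumption on the Gram matrices. The target accuracy for stationarity enters only through logarithms. The bound is $\Ot(T+m)$ for convex tasks at every such step size, and for nonconvex tasks when $\eta\le1/(mL)$. For deterministic solvers that use only Gram matrix products, we prove a lower bound that matches up to logarithms. The main idea is to treat the tolerance as a portfolio's trading band, so that the risk-budgeting objective pays for every large change of a weight.
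\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Must every training step pay for every task? A fixed weighted sum of $m$ losses can be differentiated in one backward pass. Nash multi-task learning (Nash-MTL) chooses new weights at each step, and the standard implementation first differentiates each loss separately. This factor of $m$ in time and memory is the main obstacle to using the method with many tasks.

Let $G$ be the matrix of task gradients and let $Q=G^\top G$. For budgets $b_i>0$, the weights solve
\begin{equation}\label{eq:central}
 a_i(Qa)_i=b_i\qquad(i=1,\ldots,m),\qquad a>0 .
\end{equation}
Zhao \cite{zhao} reads this as the risk-budgeting equation of a portfolio with covariance $Q$ and shows that a fixed relative error in each budget suffices for descent. Checking that error is cheap. One backward pass gives $Ga$, and one forward pass gives $G^\top(Ga)$. The difficulty is to find weights that pass the check when $Q$ is nearly singular and changes at every step.

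\paragraph{The cost of a whole run.}
We show when finding the weights costs little more than checking them. Take equal budgets, a fixed tolerance, exact gradients, and normalized updates with step size $\eta\le1/L$. Suppose the objectives are $L$-smooth and bounded below, with curvature at least $-\mu$. Then all weights for $T$ steps can be computed and checked in
\begin{equation}\label{eq:headline}
 \Ot\bigl(T+m+m\mu\eta T\bigr)\quad\text{passes}.
\end{equation}
The hidden factors are logarithms of $m$ and of $L\Delta/\varepsilon^2$, where $\Delta$ is the average initial gap and $\varepsilon$ is the stationarity target. The training update is unchanged. Only the solver for the weights is new.

For convex tasks, the run therefore costs as much as gradient descent on a weighted sum plus a single Jacobian, up to logarithms. This includes the step size in the convergence theorems of Navon et al.\ \cite{navon}. For nonconvex tasks, the same holds at the step size of \cite{zhao}. Up to logarithms, each term of \eqref{eq:headline} is necessary for deterministic solvers that see $Q$ only through products.

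Two observations drive the proof. First, the tolerance lets us tie each weight loosely to an anchor. The anchor moves only when the weight leaves a band around it, and each such move releases a definite amount of the objective. Second, on convex tasks a training step can only \emph{lower} the risk-budgeting objective of the weights just used. The amount of the decrease also controls the change in the gradients. One objective with a logarithmic range thus pays for all movement of the Newton matrix, and a preconditioner can follow that matrix with few corrections.

\paragraph{Relation to existing work.}
Navon et al.\ \cite{navon} introduced Nash-MTL, and Spinu \cite{spinu} gave the convex objective for \eqref{eq:central}. Hu, Ho, and Yu \cite{hu} prove convergence rates for normalized aggregation. The closest work is \cite{zhao}, from which we take the residual test and the outer algorithm. Its total-work bound uses $mT$ gradients and assumes uniformly well-behaved inner problems, and it leaves the inner cost across a run open. Appendix~\ref{app:sweeps} shows that its warm-started coordinate solver can need order $\varepsilon^{-4}$ sweeps for two tasks.

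Cheaper multi-task methods sample the tasks \cite{cagrad}, reuse old weights \cite{navon,psmgd}, or update the weights without computing every task gradient \cite{famo,scone}. They do not certify \eqref{eq:central} at each step. Quinton and Rey \cite{quinton} avoid storing $G$ but still form $Q$. For a single problem with many tasks and relative margin $\gamma$, the deterministic cost of finding any common descent direction is $\gamma^{-2/3}$ matrix-vector products up to logarithms \cite{kornowski,kos}. Our savings therefore have to come from sharing work between steps.

Several tools are borrowed. The choice between a step and a rank-one correction, with the determinant potential of Section~\ref{sec:precond}, is due to Dunagan and Harvey \cite{dunagan} for a fixed linear system. Lazy updates of a diagonal scaling go back to Karmarkar \cite{karmarkar}. Trading bands come from portfolio selection with transaction costs \cite{davis}, and bounding motion by dissipated energy is standard for rate-independent systems \cite{mielke}. The lower bound uses Nemirovsky's adaptively chosen basis \cite{nemirovsky}. Our contributions are the anchored budgeting problem, the inequality for a training step, and the resulting matching bounds for a whole run.

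\paragraph{Roadmap.}
Section~\ref{sec:setting} defines the run and its cost. Section~\ref{sec:band} introduces the anchors and follows the objective through a training step. Section~\ref{sec:precond} shows how a preconditioner is corrected and how fast it ages. Section~\ref{sec:solver} assembles the solver and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound.

\section{The training run and its cost}\label{sec:setting}

What must a solver deliver at each iterate? It must either meet the budgets or show that training can stop. We state both tests and record what they imply for the objectives.

\subsection{Notation and certified weights}

Let $f_1,\ldots,f_m:\R^p\to\R$ be the task objectives. At a point $x$, write $g_i=\nabla f_i(x)$, $G=[g_1,\ldots,g_m]$, and $Q=G^\top G$. Division of vectors is componentwise, and $\norm z_A^2=z^\top Az$. We scale the budgets so that
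\[
 b_i>0,\qquad \sum_ib_i=1,\qquad \beta=\min_ib_i\le1/m .
\]
Equal budgets have $\beta=1/m$. For weights $a>0$, put
\[
 s=\one^\top a,\qquad w=a/s,\qquad v=Ga,\qquad d=Gw=v/s .
\]
A point is \emph{$\varepsilon$-stationary} if some convex combination of its task gradients has norm at most $\varepsilon$.

\begin{definition}[Certified weights \cite{zhao}]
The relative budget errors of $a>0$ are $e_i=a_i(Qa)_i/b_i-1$. The weights are \emph{certified} if $|e_i|\le\delta$ for every $i$. Throughout, $0<\delta\le1/4$.
\end{definition}

\begin{assumption}\label{ass}
Each $f_i$ has an $L$-Lipschitz gradient and a finite lower bound $f_i^{\rm low}$. For some $0\le\mu\le L$, each $f_i+\frac\mu2\norm{\cdot}^2$ is convex.
\end{assumption}

Convex tasks have $\mu=0$. Every $L$-smooth task satisfies the last condition with $\mu=L$.

\subsection{Normalized Nash descent}

\begin{procedure}{Algorithm 1. Normalized Nash descent}
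\begin{enumerate}[leftmargin=*]
\item Fix $x_0$, the budgets $b$, the tolerance $\delta$, and a target $\varepsilon>0$.
\item At $x_t$, call a solver. It either certifies that $x_t$ is $\varepsilon$-stationary, which ends the run, or returns certified weights $a_t$.
\item Choose $0<\eta_t\le1/L$, set $x_{t+1}=x_t-\eta_td_t$, and return to Step 2.
\end{enumerate}
\end{procedure}

The step size may depend on $a_t$. Two choices from the literature are
\begin{equation}\label{eq:steps}
 \eta^{\rm short}=\frac{(1-\delta)\beta}{(1+\delta)L},\qquad
 \eta_t^{\rm long}=\min_i\frac{b_i}{Lw_{t,i}} .
\end{equation}
The first is the step of \cite{zhao}. For equal budgets, the second is the step of \cite{navon}, written for the normalized direction. They satisfy $\eta^{\rm short}\le\eta_t^{\rm long}\le1/L$. Our bounds use the quantities
\begin{equation}\label{eq:Lambda}
 \Delta=\sum_ib_i\bigl(f_i(x_0)-f_i^{\rm low}\bigr),\qquad
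 \Gamma=\sqrt{2L\Delta/\beta},\qquad
 \Lambda=\log\frac{1+\Gamma/\varepsilon}{\beta\delta}>1 .
\end{equation}
The next lemma adapts the alignment estimates of \cite{hu,zhao}.

\begin{lemma}[Consequences of the certificate]\label{lem:outer}
Under Assumption~\ref{ass}, every update of Algorithm 1 satisfies $3/4\le\norm{v_t}^2\le5/4$ and lowers $\sum_ib_if_i$ by at least $\eta_t\norm{d_t}^2/10$. If $\eta_t\le\eta_t^{\rm long}$, it lowers every $f_i$. At every iterate, $\norm{g_i}\le\Gamma$ for all $i$.
\end{lemma}

\begin{proof}
Summing $a_i(Qa)_i=b_i(1+e_i)$ gives $1-\delta\le\norm v^2\le1+\delta$. Therefore
\[
 g_i^\top d=\frac{b_i(1+e_i)}{w_is^2}
 \ge\frac{1-\delta}{1+\delta}\,\frac{b_i}{w_i}\norm d^2
 \ge\frac{3b_i}{5w_i}\norm d^2 .
\]
Smoothness then gives
\[
 f_i(x-\eta d)\le f_i(x)-\eta\left(\frac{3b_i}{5w_i}-\frac{L\eta}2\right)\norm d^2 .
\]
The bracket is positive when $\eta\le\eta^{\rm long}$. For any $\eta\le1/L$, average with weights $b_i$ and use $\sum_ib_i^2/w_i\ge1$, which follows from Cauchy--Schwarz. This proves the decrease of $\sum_ib_if_i$. In particular $f_i(x_t)-f_i^{\rm low}\le\Delta/\beta$. Finally, $f_i^{\rm low}\le f_i(x-g_i/L)\le f_i(x)-\norm{g_i}^2/(2L)$, so $\norm{g_i}\le\Gamma$.
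\end{proof}

\subsection{Counting passes}

A \emph{product} is an evaluation of $z\mapsto Qz$ at the current iterate. A backward pass through $\sum_iz_if_i$ gives $Gz$. A forward-mode pass in the direction $Gz$ then gives all $m$ entries of $G^\top Gz$. Each pass costs a constant multiple of one joint evaluation of the losses \cite{griewank}. An update takes one more backward pass. The number of passes is thus within a factor of two of the number of products plus updates.

\section{The tolerance as a trading band}\label{sec:band}

How far can the weights travel during a run? The exact weights minimize
\[
 \Phi(a)=\tfrac12a^\top Qa-\sum_ib_i\log a_i ,
\]
but the value of $\Phi$ does not record their travel. We spend part of the tolerance on a term that does.

\subsection{The anchored objective}

Give each weight an \emph{anchor} $c_i>0$. With $\varphi(t)=t-1-\log t\ge0$, define
\begin{equation}\label{eq:F}
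 F(a)=\Phi(a)+\delta\sum_ib_i\,\varphi(a_i/c_i),\qquad
 D=\diag(b_i/c_i^2),\qquad M=Q+D .
\end{equation}
The function $F$ is convex in $a$. It also depends on the current $Q$ and $c$. Its gradient $r=\nabla F(a)$ satisfies
\begin{equation}\label{eq:grad}
 r=Qa-(1+\delta)\frac ba+\delta\frac bc,\qquad
 \frac{a_ir_i}{b_i}=e_i+\delta\left(\frac{a_i}{c_i}-1\right).
\end{equation}
Thus a zero of $r$ is certified as long as the weights are near their anchors. The \emph{band} for weight $i$ is $0.9\le a_i/c_i\le1.1$. When a weight lies outside its band, a \emph{reset} sets $c_i\leftarrow a_i$.

\begin{lemma}[Resets, curvature, and a floor]\label{lem:anchor}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A reset lowers $F(a)$ by at least $\delta\beta/250$.
\item If $0.8\le a_i/c_i\le1.2$ for all $i$, then $\frac12M\preceq\nabla^2F(a)\preceq2M$.
\item If $\norm{Ga}>\varepsilon s$, then $F(a)-\log\varepsilon\ge\max\{1/2,\ (\varepsilon s)^2/4\}$.
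\end{enumerate}
\end{lemma}

\begin{proof}
A reset removes the term $\delta b_i\varphi(a_i/c_i)$. Both $\varphi(0.9)$ and $\varphi(1.1)$ exceed $1/250$, and $\varphi$ increases away from $1$. This proves (a).

The Hessian is $Q+(1+\delta)\diag(b_i/a_i^2)$. The factor $(1+\delta)c_i^2/a_i^2$ lies between $1/1.44$ and $1.25/0.64<2$, which proves (b).

For (c), put $t=\varepsilon s$. Since $a_i\le s$, we have $F(a)-\log\varepsilon\ge t^2/2-\log t$. The right side has minimum $1/2$, and it is at least $t^2/4$ because $\log t\le t^2/4$.
\end{proof}

\subsection{What a training step does to the objective}

A training step changes $Q$ while $a$ and $c$ stay fixed. It is a gradient step on the weighted loss $\sum_iw_if_i$. For convex tasks such a step shortens the weighted gradient $Ga$. The next lemma shows that the decrease also controls how much the individual gradients change.

\begin{lemma}[One training step]\label{lem:step}
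Let $a$ be certified at $x$, let $x^+=x-\eta d$ with $0<\eta\le1/L$, and put
\[
 u_i=\nabla f_i(x^+)-\nabla f_i(x),\qquad W=\sum_ia_i\norm{u_i}.
\]
Write $F^+$ for the objective at $x^+$ with the same anchors. Under Assumption~\ref{ass},
\begin{equation}\label{eq:step}
 F^+(a)-F(a)\le3\mu\eta-\tfrac12W^2 .
\end{equation}
If every $f_i$ is $\alpha$-strongly convex, then also $F^+(a)-F(a)\le-\frac38\alpha\eta$.
\end{lemma}

\begin{proof}
\emph{Bound the change in one gradient.}
Put $h=x^+-x=-\eta v/s$. A convex function $f$ with $K$-Lipschitz gradient satisfies
\[
 \norm{\nabla f(x^+)-\nabla f(x)}^2\le K\,h^\top\bigl(\nabla f(x^+)-\nabla f(x)\bigr)
\]
by \cite[Theorem 2.1.5]{nesterov}. Apply this to $f_i+\frac\mu2\norm\cdot^2$ with $K=L+\mu$ and expand. Since $|u_i^\top h|\le L\norm h^2$, we obtain
\[
 \norm{u_i}^2\le(L-\mu)u_i^\top h+L\mu\norm h^2
 \le Lu_i^\top h+2L\mu\norm h^2 .
\]

\emph{Average over the tasks.}
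Put $\bar u=\sum_ia_iu_i$. Then
\begin{align*}
 W^2&\le s\sum_ia_i\norm{u_i}^2&&\text{(Cauchy--Schwarz)}\\
 &\le-L\eta\,\bar u^\top v+2L\mu\eta^2\norm v^2&&(sh=-\eta v).
\end{align*}
Divide by $L\eta\le1$ and use $\norm v^2\le5/4$. This gives $\bar u^\top v\le3\mu\eta-W^2$. Only the quadratic term of $F$ changes, and $\norm{\bar u}\le W$. Hence
\[
 F^+(a)-F(a)=\tfrac12\norm{v+\bar u}^2-\tfrac12\norm v^2
 \le\bar u^\top v+\tfrac12W^2\le3\mu\eta-\tfrac12W^2 .
\]

\emph{Use strong convexity.}
With $\mu=0$ we have $W^2\le-\bar u^\top v$, so the change in $F$ is at most $\bar u^\top v/2$. Summing $u_i^\top h\ge\alpha\norm h^2$ with weights $a_i$ gives $\bar u^\top v\le-\alpha\eta\norm v^2\le-\frac34\alpha\eta$.
\end{proof}

\section{Maintaining a preconditioner from products}\label{sec:precond}

A Newton step for $F$ needs the matrix $M$, which would take $m$ products to form. We keep a positive definite approximation $P$ and correct it only when it visibly fails. Following \cite{dunagan}, we measure its error by
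\[
 S(P,M)=\log\det\frac{P+M}2-\frac12\log\det P-\frac12\log\det M .
\]
Concavity of $\log\det$ gives $S\ge0$, and $S(M,M)=0$. The solver never evaluates $S$.

\subsection{Two rank-one corrections}

For nonzero vectors $z$ and $y$, define
\[
 \textsc{Shrink}(z):\ P\leftarrow P-\frac{Pzz^\top P}{2z^\top Pz},
 \qquad
 \textsc{Grow}(y):\ P\leftarrow P+\frac{yy^\top}{y^\top P^{-1}y}.
\]
The new matrix $P^+$ satisfies $P^+\succeq P/2$ in the first case and $P^+\succeq P$ in the second. The Sherman--Morrison formula updates $P^{-1}$ in $O(m^2)$ operations.

\begin{lemma}[Progress from a correction]\label{lem:correct}
Call $\textsc{Shrink}(z)$ \emph{valid} if $z^\top Pz\ge2z^\top Mz$. Call $\textsc{Grow}(y)$ \emph{valid} if $y^\top P^{-1}y\ge2y^\top M^{-1}y$. A valid correction lowers $S(P,M)$ by at least $1/20$.
\end{lemma}

\begin{proof}
We use $\det(A+tyy^\top)=(1+t\,y^\top A^{-1}y)\det A$.

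\emph{Shrinking.} The determinant of $P$ is halved. By Cauchy--Schwarz,
\[
 (Pz)^\top(P+M)^{-1}Pz\ge\frac{(z^\top Pz)^2}{z^\top(P+M)z}\ge\frac23z^\top Pz .
\]
So $\det(P+M)$ is multiplied by at most $2/3$.

\emph{Growing.} The determinant of $P$ is doubled. Put $\zeta=(P+M)^{-1}y$ and $\theta=y^\top\zeta>0$. Two applications of Cauchy--Schwarz give
\[
 \theta=\zeta^\top P\zeta+\zeta^\top M\zeta
 \ge\frac{\theta^2}{y^\top P^{-1}y}+\frac{\theta^2}{y^\top M^{-1}y}
 \ge\frac{3\theta^2}{y^\top P^{-1}y}.
\]
Thus $\theta\le y^\top P^{-1}y/3$, and $\det(P+M)$ is multiplied by at most $4/3$.

In both cases $S$ changes by at most $\frac12\log(8/9)<-1/20$.
\end{proof}

\subsection{How the error grows when the matrix changes}

The target $M$ changes at resets and at training steps. Neither change costs a factor of the condition number.

\begin{lemma}[Changing the target]\label{lem:age}
Fix $P\succ0$ and let $M=G^\top G+D$.
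\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Replacing one anchor $c_i$ by $c_i'$ raises $S$ by at most $|\log(c_i'/c_i)|$.
\item Replacing every $g_i$ by $g_i+u_i$ raises $S$ by at most $\sum_ic_i\norm{u_i}/\sqrt{b_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a differentiable path of targets,
\[
 \dot S=\tr(K\dot M),\qquad K=(P+M)^{-1}-\tfrac12M^{-1}.
\]
Since $0\preceq(P+M)^{-1}\preceq M^{-1}$, all vectors $y,z$ satisfy $|y^\top Kz|\le\frac12\norm y_{M^{-1}}\norm z_{M^{-1}}$. Let $\mathbf e_i$ be the $i$th unit vector. From $M\succeq D$ and $M\succeq G^\top G$ we get
\[
 \norm{\mathbf e_i}_{M^{-1}}\le D_{ii}^{-1/2},\qquad
 \norm{G^\top u}_{M^{-1}}\le\norm u\quad(u\in\R^p).
\]
For (a), move $c_i$ monotonically to $c_i'$. Then $|\dot S|\le|\dot D_{ii}|/(2D_{ii})=|\dot c_i|/c_i$, and we integrate.

For (b), let $G_\tau$ have columns $g_i+\tau u_i$ for $0\le\tau\le1$. Along this path,
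\[
 \dot S=2\sum_i\mathbf e_i^\top KG_\tau^\top u_i\le\sum_iD_{ii}^{-1/2}\norm{u_i}.
\]
Integrating over $\tau$ proves the claim.
\end{proof}

\section{The anchored solver and its total work}\label{sec:solver}

The solver carries $a$, $c$, $P$, and $P^{-1}$ from one training step to the next. Each round that does not return either resets an anchor, corrects the preconditioner, or moves the weights. We show that every round makes progress of some kind and then add up the rounds.

\subsection{One round at a time}

At $x_0$ only, form $Q$ with $m$ products. If some $Q_{ii}=0$, then $x_0$ is stationary and the run ends. Otherwise set $a_i=c_i=b_i/\sqrt{Q_{ii}}$ and $P=M$, and compute $P^{-1}$.

\begin{procedure}{Algorithm 2. Anchored risk budgeting at the current iterate}
Compute $Qa$ and repeat the following round. A round ends as soon as it changes $c$, $P$, or $a$.
\begin{enumerate}[leftmargin=*]
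\item If $a^\top Qa\le\varepsilon^2(\one^\top a)^2$, report $\varepsilon$-stationarity.
\item If some weight is outside its band, reset its anchor.
\item If $a$ is certified, return $a$.
\item Put $r=\nabla F(a)$ and $z_0=D^{-1}r$. If $r^\top P^{-1}r\ge2r^\top z_0$, apply $\textsc{Grow}(r)$. Otherwise, if $z_0^\top Pz_0\ge2z_0^\top Mz_0$, apply $\textsc{Shrink}(z_0)$.
\item Form the trial move
\[
 z=P^{-1}r,\quad
 \tau=\min\left\{\frac18,\frac1{10\norm{z/c}_\infty}\right\},\quad
 a'=a-\tau z,\quad
 y=\frac{r-\nabla F(a')}\tau .
\]
If $z^\top r\ge4z^\top y$, apply $\textsc{Shrink}(z)$. Otherwise, if $y^\top P^{-1}y\ge4z^\top y$, apply $\textsc{Grow}(y)$. Otherwise accept the move and set $a\leftarrow a'$.
\end{enumerate}
\end{procedure}

A round uses at most the two products $Qz_0$ and $Qa'$, together with $O(m^2)$ arithmetic. The solver does not need to know $L$, $\mu$, or $\Delta$. Both exit tests use the true current matrix $Q$.

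Steps 3--5 are reached only when every weight is in its band. A trial move changes each ratio $a_i/c_i$ by at most $0.1$. These ratios therefore always lie in $[0.8,1.2]$, and the weights stay positive. At Step 4, some $|e_i|$ exceeds $\delta$. For that index, \eqref{eq:grad} gives $|c_ir_i/b_i|\ge0.9\delta/1.1$. Hence
\begin{equation}\label{eq:Rlow}
 r^\top D^{-1}r=\sum_ib_i(c_ir_i/b_i)^2\ge\beta\delta^2/4 .
\end{equation}
In particular $r\ne0$. We call an accepted move \emph{full} if $\tau=1/8$ and \emph{clipped} otherwise.

\begin{lemma}[Progress in one round]\label{lem:round}
Every correction in Algorithm 2 is valid. Write $\rho=r^\top P^{-1}r$. An accepted move increases neither $F$ nor $\rho$. A clipped move lowers $F$ by at least $\beta/200$. A full move multiplies $\rho$ by at most $61/64$.
\end{lemma}

\begin{proof}
\emph{The corrections are valid.}
In Step 4, $\textsc{Grow}$ is valid because $D^{-1}\succeq M^{-1}$, and $\textsc{Shrink}$ is valid by its test. In Step 5, $y=\bar Mz$, where $\bar M$ is the average Hessian of $F$ on the segment from $a$ to $a'$. Lemma~\ref{lem:anchor}(b) gives $\frac12M\preceq\bar M\preceq2M$. Therefore
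\[
 4z^\top y=4z^\top\bar Mz\ge2z^\top Mz,\qquad
 4z^\top y=4y^\top\bar M^{-1}y\ge2y^\top M^{-1}y .
\]
Since $z^\top r=z^\top Pz$, each test in Step 5 implies validity.

\emph{An accepted move reduces the residual.}
Acceptance means $\rho<4z^\top y$ and $y^\top P^{-1}y<4z^\top y$. The new gradient is $r'=r-\tau y$, so
\[
 (r')^\top P^{-1}r'=\rho-2\tau z^\top y+\tau^2y^\top P^{-1}y
 \le\rho-(2\tau-4\tau^2)z^\top y .
\]
This is at most $\rho$. For $\tau=1/8$ it is at most $(1-3/64)\rho$.

\emph{An accepted move reduces the objective.}
Cauchy--Schwarz gives $(z^\top y)^2\le\rho\,y^\top P^{-1}y\le4\rho\,z^\top y$, so $\rho\ge z^\top y/4$. As $\tau\le1/8$, it follows that $z^\top r'=\rho-\tau z^\top y\ge\tau z^\top y$. Convexity now gives
\[
 F(a)-F(a')\ge\tau z^\top r'\ge\tau^2z^\top\bar Mz
 \ge\frac12\sum_ib_i(\tau z_i/c_i)^2 .
\]
For a clipped move, some $|\tau z_i/c_i|$ equals $1/10$.
\end{proof}

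\subsection{Adding up the work across training steps}

\begin{theorem}[Total work]\label{thm:upper}
Under Assumption~\ref{ass}, run Algorithm 1 with Algorithm 2 as its solver, in exact arithmetic, with any step sizes $0<\eta_t\le1/L$. Suppose it performs at least $T\ge0$ updates. Then the solver terminates at each of $x_0,\ldots,x_T$. Including initialization, these calls use $O(N)$ products and $O(m^2N)$ further arithmetic operations, where
\begin{equation}\label{eq:upper}
 N=\Lambda T+\frac{\Lambda}{\delta\beta}\left(\Lambda+\mu\sum_{t<T}\eta_t\right).
\end{equation}
The implied constants are absolute. The solver stores $O(m^2)$ numbers.
\end{theorem}

\begin{proof}
Put $E=\Lambda+3\mu\sum_{t<T}\eta_t$. Fix any moment during these calls at which the test in Step 1 has just failed. We show that $O(N)$ rounds were completed before that moment. The test fails in every round except possibly the last. This bound therefore proves termination and bounds the total number of rounds. All counts and sums below refer to events before the fixed moment.

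\emph{1. Pay for resets and clipped moves from the objective.}
Initially $\norm{Ga}\le\sum_ia_i\norm{g_i}=1$ and $a_i\ge\beta/\Gamma$. The initial value of $F$ is thus at most $\frac12+\log(\Gamma/\beta)$. At the fixed moment, Lemma~\ref{lem:anchor}(c) gives $F\ge\frac12+\log\varepsilon$. The net decrease is at most $\log(\Gamma/(\beta\varepsilon))\le\Lambda$.

Corrections leave $F$ unchanged, and full moves do not raise it. Let $W_t$ be the quantity of Lemma~\ref{lem:step} at update $t$. Lemmas~\ref{lem:anchor}(a), \ref{lem:step}, and \ref{lem:round} give
\begin{equation}\label{eq:ledger}
 \frac{\delta\beta}{250}\bigl(n_{\rm reset}+n_{\rm clipped}\bigr)+\frac12\sum_tW_t^2\le E .
\end{equation}

\emph{2. Pay for corrections from the changes in the target.}
Initially $S=0$. By Lemma~\ref{lem:age}(a), a reset raises $S$ by at most $\log1.25<1$. Returned weights satisfy $c_i\le a_i/0.9$. By Lemma~\ref{lem:age}(b), update $t$ raises $S$ by at most
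\[
 2W_t/\sqrt\beta\le1+W_t^2/\beta .
\]
Moves leave $S$ unchanged. Every correction lowers $S$ by at least $1/20$, and $S$ stays nonnegative. With \eqref{eq:ledger}, this gives
\begin{equation}\label{eq:corr}
 n_{\rm correction}\le20\left(n_{\rm reset}+T+\frac{2E}\beta\right)
 =O\!\left(T+\frac E{\delta\beta}\right).
\end{equation}

\emph{3. Bound the weights during a call.}
Certified weights satisfy $(1-\delta)b_i\le a_i\norm{g_i}\norm v$. By Lemma~\ref{lem:outer}, this implies $a_i\ge2\beta/(3\Gamma)$. When they are returned, the quadratic term of $F$ is at most $5/8$ and the anchor term is at most $1/100$. The following update adds at most $3$. Every call, including the first, therefore starts with $F\le5+\log(\Gamma/\beta)$, and $F$ does not increase during the call.

In a round that reaches Step 4, Lemma~\ref{lem:anchor}(c) now gives $(\varepsilon s)^2\le4(5+\Lambda)\le24\Lambda$. Consequently
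\[
 \tr\bigl(D^{-1/2}QD^{-1/2}\bigr)=\sum_i\frac{c_i^2\norm{g_i}^2}{b_i}
 \le\frac{\Gamma^2s^2}{0.81\beta}\le\kappa-1,
 \qquad \kappa:=1+\frac{30\Lambda\Gamma^2}{\beta\varepsilon^2}.
\]
Thus $M\preceq\kappa D$, and $\log\kappa=O(\Lambda)$.

\emph{4. Bound the residual above and below.}
Consider a round that reaches Step 5, and put $R=r^\top D^{-1}r$. From \eqref{eq:grad},
\[
 \sqrt R\le\norm{Qa}_{D^{-1}}+\norm{r-Qa}_{D^{-1}}
 \le1.1(\kappa-1)+2\le2\kappa .
\]
Both tests in Step 4 have failed. The first gives $\rho<2R$. The second gives $z_0^\top Pz_0<2\kappa z_0^\top Dz_0=2\kappa R$. By Cauchy--Schwarz, $R^2=(r^\top z_0)^2\le2\kappa R\rho$. Together with \eqref{eq:Rlow}, these estimates yield
\begin{equation}\label{eq:window}
 \frac{\beta\delta^2}{8\kappa}\le\rho\le8\kappa^2 .
\end{equation}

\emph{5. Count the full moves.}
Divide the run into stretches on which $Q$ and $c$ are fixed. There are at most $T+1+n_{\rm reset}$ of them. Within a stretch, a correction at most doubles $\rho$, a clipped move does not raise it, and a full move multiplies it by at most $61/64$. Suppose a stretch has $n\ge1$ full moves and $k$ corrections. Applying \eqref{eq:window} just before its first and last full moves gives
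\[
 \frac{\beta\delta^2}{8\kappa}\le8\kappa^2\,2^k\left(\frac{61}{64}\right)^{n-1}.
\]
Hence $n=O(\Lambda+k)$. Summing over the stretches and using \eqref{eq:ledger} and \eqref{eq:corr},
\[
 n_{\rm full}=O\bigl(\Lambda(T+1+n_{\rm reset})+n_{\rm correction}\bigr)=O(N).
\]

At most $T+1$ further rounds return from a call, so there are $O(N)$ rounds in all. Each call starts with one extra product. Initialization uses $m\le1/\beta$ products and $O(m^3)$ arithmetic. These costs fit within the stated bounds.
\end{proof}

\subsection{Interpreting the bound}

\begin{corollary}[When tasks and steps add]\label{cor:add}
In Theorem~\ref{thm:upper}, take equal budgets and a fixed $\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the tasks are convex, then $T$ updates take $O(\Lambda T+m\Lambda^2)$ passes for any steps $\eta_t\le1/L$. This includes $\eta_t^{\rm long}$, for which every update lowers every objective.
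\item For nonconvex tasks, the same bound holds if $\eta_t\le1/(mL)$. With $\eta^{\rm short}$, every update lowers every objective, and the run reaches an $\varepsilon$-stationary point within $17mL\Delta/\varepsilon^2$ updates.
\item If the tasks are $\alpha$-strongly convex and $\eta_t=1/L$, the run reaches an $\varepsilon$-stationary point within $1+3\Lambda L/\alpha$ updates and $O((m+L/\alpha)\Lambda^2)$ passes.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $\mu=0$. In (b) we have $m\mu\sum_t\eta_t\le T$. Both bounds on passes follow from \eqref{eq:upper}, and Lemma~\ref{lem:outer} gives the descent claims. Returned weights have failed the test in Step 1, so $\norm{d_t}>\varepsilon$. Each update with step $\eta^{\rm short}\ge3/(5mL)$ therefore lowers $\sum_ib_if_i$ by at least $3\varepsilon^2/(50mL)$. This bounds the number of updates in (b).

In (c), every update lowers $F$ by at least $3\alpha/(8L)$, and the solver never raises $F$. Whenever the test in Step 1 fails, the net decrease is at most $\Lambda$. The test can thus fail at $x_t$ only if $t\le8\Lambda L/(3\alpha)$. Part (a) then bounds the passes.
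\end{proof}

The table compares the costs in cases (a) and (b). Here $k_t$ is the number of coordinate sweeps at step $t$. Storage excludes the workspace of a single pass.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Cost of $T$ certified steps & Forming $Q$ and sweeping \cite{zhao} & Algorithm 2\\
\midrule
Passes & $mT$ & $\Ot(T+m)$\\
Other arithmetic & $O\bigl(pm^2T+m^2\sum_tk_t\bigr)$ & $O(pT)+\Ot\bigl(m^2(T+m)\bigr)$\\
Storage & $O(pm+m^2)$ & $O(p+m^2)$\\
\bottomrule
\end{tabular}
\end{center}

Once $T\ge m$, the solver's average arithmetic per step is that of polylogarithmically many sweeps. Individual steps can cost more than the average.

\section{A matching lower bound}\label{sec:lower}

Could a better solver remove the term $m\mu\eta T$? Negative curvature lets a run come close to stationarity, move away, and come close again. We hide a new linear system at each approach.

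A \emph{product solver} is a deterministic solver for Step 2 of Algorithm 1 whose only access to the tasks is through products at the current iterate. It may use unlimited arithmetic and remember all earlier calls. Algorithm 2 is a product solver.

\subsection{One hard Gram matrix}

Let $o_1=\one/\sqrt m,o_2,\ldots,o_m$ be an orthonormal basis of $\R^m$. Define $B\in\R^{(m-1)\times m}$ and $A=B^\top B$ by
\begin{equation}\label{eq:B}
 (Bz)_1=\frac{o_1^\top z}{2m}-o_2^\top z,\qquad
 (Bz)_j=o_j^\top z-o_{j+1}^\top z\quad(2\le j<m).
\end{equation}
Then $\norm B\le2$. In this basis, $A$ is a fixed tridiagonal matrix.

\begin{lemma}[A hidden basis]\label{lem:hidden}
Let $m>72$ and $Q=\gamma^2\one\one^\top+m^{-2}A$ with $|\gamma|\le3m^{-4}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $w\ge0$, $\one^\top w=1$, and $Qw\ge0$, then $o_m^\top w\ne0$.
\item Suppose a deterministic procedure chooses vectors $z_1,z_2,\ldots$, and learns $Az_k$ after choosing $z_k$. For some choice of the basis, its first $\lfloor(m-1)/2\rfloor$ vectors are orthogonal to $o_m$.
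\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Common descent requires the last basis vector.}
Put $\zeta=o_1+\frac1{2m}\sum_{j\ge2}o_j$. Then $A\zeta=0$, $\one^\top\zeta=\sqrt m$, and every entry of $\zeta$ is at least $1/(2\sqrt m)$. Since $Qw\ge0$,
\[
 w^\top Qw\le\max_i(Qw)_i\le2\sqrt m\,\zeta^\top Qw=2m\gamma^2\le18m^{-7}.
\]
Suppose $o_m^\top w=0$. The entries of $Bw$ then sum to $1/(2m^{3/2})$, so $\norm{Bw}^2\ge1/(4m^4)$. This gives $w^\top Qw\ge1/(4m^6)$, which contradicts $m>72$.

\emph{Choose the basis as the vectors arrive.}
Suppose $o_1,\ldots,o_{2k-1}$ are fixed when $z_k$ arrives, and $2k+1\le m$. Choose $o_{2k}$ so that $z_k$ lies in the span of $o_1,\ldots,o_{2k}$. Choose any $o_{2k+1}$ that keeps the system orthonormal. Because $A$ is tridiagonal, these vectors determine $Az_k$. The answer is therefore correct for every completion of the basis, and $z_k$ is orthogonal to $o_m$.
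\end{proof}

This already accounts for the term $m$ on convex tasks. Take $\gamma=m^{-4}$, choose $G$ with $G^\top G=Q$, and set $f_i(x)=g_i^\top x+\frac12\norm x^2$. At $x_0=0$ with $\varepsilon=\gamma/2$, the solver must return certified weights, and these satisfy $Qw>0$. Counting its output as one more vector, it needs at least $\lfloor(m-1)/2\rfloor$ products.

\subsection{Repeating the hard matrix along a run}

\begin{theorem}[Lower bound for product solvers]\label{thm:lower}
There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, $T\ge1$, $0<\mu\le L$, and $0<\eta\le1/L$. Take equal budgets and $\varepsilon=\mu m^{-4}/2$. For every product solver, there are tasks in dimension $p=O(mT)$ that satisfy Assumption~\ref{ass} with $\Delta=O(\mu T)$, on which Algorithm 1 with constant step $\eta$ cannot stop before $T$ updates. The number of products plus updates needed to complete them is at least
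\[
 c_0\left(T+m+\frac{m\mu\eta T}{\log m}\right).
\]
\end{theorem}

\begin{proof}
\emph{1. Construct the tasks.}
Put $\gamma_0=m^{-4}$, and let $\ell(\sigma)$ be the distance from $\sigma\in\R$ to $4\mathbb Z$. Define $h$, up to a constant, by
\[
 h'(\sigma)=\begin{cases}
 -\gamma_0-\ell(\sigma)/2,&\sigma\le4T,\\
 -\gamma_0+(\sigma-4T)/2,&\sigma\ge4T.
 \end{cases}
\]
Then $h$ is bounded below and $h'$ is $\frac12$-Lipschitz. Fix compactly supported $C^2$ functions $\omega$ and $\psi$, independent of all parameters. We require $\omega=1$ on $[-1,1]$, $\omega=0$ outside $(-2,2)$, and $\psi(t)=t$ on $[-1,1]$.

The parameter is $x=(\sigma,\xi_0,\ldots,\xi_T)$ with $\xi_k\in\R^{m-1}$, and the run starts at zero. For matrices $B_k$ of the form \eqref{eq:B}, each with its own basis, set
\[
 f_i(x)=\mu\left[h(\sigma)+\frac1m\sum_{k=0}^T\omega(\sigma-4k)\,\psi\bigl((B_k^\top\xi_k)_i\bigr)\right].
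\]
The summands have supports with disjoint interiors. The second term in brackets is therefore $O(1/m)$, and so are its gradient and Hessian. For large $m$, each $f_i$ has a $\mu$-Lipschitz gradient. Assumption~\ref{ass} holds with $\Delta=O(\mu T)$.

\emph{2. Follow the first coordinate.}
The estimates in this step and the next hold for all bases and all weights. Put $\nu=\mu\eta\le1$. The derivative of $\omega(\sigma-4k)$ vanishes where $\ell(\sigma)\le1$. For large $m$ and $\sigma\le4T$, every task therefore satisfies
\begin{equation}\label{eq:speed}
 \gamma_0+\ell(\sigma)/4\le-\partial_\sigma f_i/\mu\le\gamma_0+3\ell(\sigma)/4 .
\end{equation}
An update raises $\sigma$ by $\nu$ times a number in this range. It raises $\sigma$ by less than $2$, so \eqref{eq:speed} applies throughout the $T$ updates. It also shows that no iterate is $\varepsilon$-stationary.

For $4k\le\sigma<4k+2$, an update multiplies $\sigma-4k+4\gamma_0$ by at least $1+\nu/4$. For $4k-2\le\sigma<4k$, it multiplies $4k-\sigma+4\gamma_0$ by at most $1-\nu/4$. The run thus spends $O(\nu^{-1}\log m)$ updates in each zone $[4k-2,4k+2)$.

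Call $x_t$ the $k$th \emph{checkpoint} if $\sigma_t\le4k<\sigma_{t+1}$. The point $x_0$ is a checkpoint. The first $T$ updates therefore include $\Omega(1+\nu T/\log m)$ checkpoints. At a checkpoint, \eqref{eq:speed} gives $4k-\sigma_t<\gamma_0+\frac34(4k-\sigma_t)$. Hence $\ell(\sigma_t)<4\gamma_0$ and $|h'(\sigma_t)|\le3\gamma_0$.

\emph{3. Compute the Gram matrix.}
The block $\xi_k$ changes only in zone $k$, by $O(\nu/m)$ per update. Thus $\norm{B_k^\top\xi_k}=O(m^{-1}\log m)<1$, and $\psi$ acts as the identity along the run. Write $A_k=B_k^\top B_k$. In zone $k$, with $\omega$ and $\omega'$ evaluated at $\sigma-4k$,
\begin{equation}\label{eq:zoneQ}
 Q/\mu^2=qq^\top+\frac{\omega^2}{m^2}A_k,\qquad
 q=h'(\sigma)\one+\frac{\omega'}mB_k^\top\xi_k .
\end{equation}
An update with normalized weights $w$ changes $\sigma$ by $-\nu q^\top w$. It changes $B_k^\top\xi_k$ by $-\nu\omega A_kw/m$.

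\emph{4. Hide a new basis in each zone.}
List, in order, the vectors queried in zone $k$ and the normalized weights returned there. By Step 3, everything the solver sees in this zone depends on the $k$th basis only through $A_k$ applied to the listed vectors. Nothing it sees in other zones depends on that basis in any further way. We can therefore choose the bases one zone at a time by Lemma~\ref{lem:hidden}(b).

At a checkpoint, $\omega=1$ and $\omega'=0$, so \eqref{eq:zoneQ} is the matrix of Lemma~\ref{lem:hidden}. The returned weights satisfy $Qw>0$. By part (a), the list for that zone has more than $\lfloor(m-1)/2\rfloor$ entries. Summing over checkpoints gives $\Omega(m+m\nu T/\log m)$ products plus updates. There are also $T$ updates, and averaging these two lower bounds proves the theorem.
\end{proof}

For fixed $\delta$, these instances have $\Lambda=O(\log(mTL/\mu))$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore agree up to logarithmic factors. For general nonconvex tasks at step size $1/L$, no product solver can save more than a logarithmic factor over forming every Gram matrix.

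\section{Conclusion}\label{sec:conclusion}

For deterministic product solvers, equal budgets, and a fixed tolerance, the worst-case cost of $T$ certified Nash steps is $T+m+m\mu\eta T$ passes up to logarithms. The number of tasks multiplies the number of steps only through negative curvature. Nearly opposing gradients, which make the weights large and coordinate sweeps slow, affect the bound only through a logarithm.

Two questions remain outside the proof. The cost of resets grows like $1/\delta$, and we do not know whether very accurate weights can be maintained as cheaply. The argument also needs the same objectives at consecutive steps. A fresh minibatch changes the Gram matrix in a way that Lemma~\ref{lem:step} does not control.

\section{Disclosure}

This manuscript and its proofs were produced by Claude, an AI system, starting from \cite{zhao}. They have not been reviewed by a human expert, and no numerical experiments were run.

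\begingroup
\small
\begin{thebibliography}{99}

\bibitem{scone} X. Chen et al. Feed $m$ birds with one scone: Accelerating multi-task gradient balancing via bi-level optimization. arXiv:2603.07389, 2026.

\bibitem{davis} M. H. A. Davis and A. R. Norman. Portfolio selection with transaction costs. \emph{Mathematics of Operations Research}, 15(4), 1990.

\bibitem{dunagan} J. Dunagan and N. J. A. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. In \emph{STOC}, 2007.

\bibitem{griewank} A. Griewank and A. Walther. \emph{Evaluating Derivatives}. Second edition, SIAM, 2008.

\bibitem{hu} Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

\bibitem{kos} I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{karmarkar} N. Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4(4), 1984.

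\bibitem{kornowski} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. In \emph{COLT}, 2025.

\bibitem{famo} B. Liu, Y. Feng, P. Stone, and Q. Liu. FAMO: Fast adaptive multitask optimization. In \emph{NeurIPS}, 2023.

\bibitem{cagrad} B. Liu, X. Liu, X. Jin, P. Stone, and Q. Liu. Conflict-averse gradient descent for multi-task learning. In \emph{NeurIPS}, 2021.

\bibitem{mielke} A. Mielke and T. Roub\'{\i}\v{c}ek. \emph{Rate-Independent Systems: Theory and Application}. Springer, 2015.

\bibitem{navon} A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, and E. Fetaya. Multi-task learning as a bargaining game. In \emph{ICML}, 2022.

\bibitem{nemirovsky} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8(2), 1992.

\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

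\bibitem{quinton} P. Quinton and V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.

\bibitem{spinu} F. Spinu. An algorithm for computing risk parity weights. SSRN working paper, 2013.

\bibitem{psmgd} M. Xu et al. PSMGD: Periodic stochastic multi-gradient descent for fast multi-objective optimization. arXiv:2412.10961, 2024.

\bibitem{zhao} J. Zhao. Nash gradient aggregation as risk budgeting. arXiv:2611.35897, 2026.

\end{thebibliography}
\endgroup

\appendix
\section{A worked example with nearly opposing gradients}\label{app:sweeps}

Would a warm start alone have been enough? The solver of \cite{zhao} minimizes $\Phi$ exactly over one weight at a time. We give two tasks on which it needs $\Omega(\varepsilon^{-4})$ sweeps as $\varepsilon\to0$, although each call starts from the preceding weights.

\paragraph{The tasks.}
Take $b=(1/2,1/2)$, a fixed $\delta\le1/4$, and the function $\psi$ from Theorem~\ref{thm:lower}. Define
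\[
 f_1(\sigma,\xi)=h(\sigma)+\psi(\xi),\qquad
 f_2(\sigma,\xi)=h(\sigma)-\psi(\xi),\qquad
 -h'(\sigma)=\gamma(\sigma)=\varepsilon\left(5+3\cos\frac\sigma{3\varepsilon}\right)
\]
for $\sigma\le1/(16\varepsilon)$. Beyond that point, continue $h$ as a $C^1$ function with $h''=1$. Then $\Delta=O(1)$, and we may take an absolute constant $L\ge4$. Start at the origin and use $\eta^{\rm short}\le1/8$.

Consider the iterates with $\sigma\le1/(16\varepsilon)$. None is $\varepsilon$-stationary, since $\gamma\ge2\varepsilon$. Both objectives decrease, so $|\psi(\xi)|\le h(0)-h(\sigma)\le1/2$. From $|\xi|\le1/2$, one update changes $\xi$ by at most $1/8$ and stays where $\psi$ is the identity. Induction gives $|\xi|\le1/2$ throughout. Hence
\[
 (Qa)_1=\gamma^2s+(a_1-a_2),\qquad (Qa)_2=\gamma^2s-(a_1-a_2).
\]

\paragraph{The weights must oscillate.}
For certified weights both entries are positive, so $|a_1-a_2|<\gamma^2s$. Also $\norm v^2=\gamma^2s^2+(a_1-a_2)^2$ lies in $[3/4,5/4]$. For small $\varepsilon$, these facts give $0.85\le\gamma s\le1.12$.

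An update advances the argument of the cosine by at most $1/3$. Each period therefore has an iterate with $\gamma\ge7.9\varepsilon$ and a later one with $\gamma\le2.1\varepsilon$. Between them, $\max_ia_i$ rises from at most $0.15/\varepsilon$ to at least $0.2/\varepsilon$.

\paragraph{Sweeps move the weights slowly.}
An exact update of the first weight solves
\[
 (1+\gamma^2)a_1^2=(1-\gamma^2)a_1a_2+\tfrac12 .
\]
It follows that $a_1^2\le a_1a_2+\frac12$, and hence $a_1^2\le a_2^2+1$. The same holds with the indices exchanged. One sweep thus raises $\max_ia_i^2$ by at most $2$, and each period needs $\Omega(\varepsilon^{-2})$ sweeps. There are $\Omega(\varepsilon^{-2})$ periods, for a total of $\Omega(\varepsilon^{-4})$ sweeps. On the same tasks, Corollary~\ref{cor:add}(b) gives $O(\varepsilon^{-2}\log(1/\varepsilon))$ passes for Algorithm 2.

\end{document}
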